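# A Counting Proof of the NGAME Negative Mining Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** NGAME trains extreme classifiers on mini-batches assembled from clusters of data points. The main theorem of Dahiya et al. bounds the number of hard negative labels that such mini-batches miss, in terms of the errors of the embedding and of the clustering. This paper proves that theorem by counting one set of triples in two ways. The argument is self-contained and replaces all the weighted second-moment estimates in the original proof. It recovers the original constants under the original hypotheses. The constants it gives directly are never larger, and on some datasets with $N$ points they are smaller by a factor of order $\sqrt N$.

## 1 Introduction

**Overview**: In extreme classification there are too many labels to train every data point against all of its irrelevant ones. Training therefore concentrates on *hard negatives*, the irrelevant labels embedded near a data point. NGAME [1] places nearby data points in the same mini-batch and lets each search the labels of the others. Its Negative Mining Guarantee says that missed hard negatives make up at most a fraction $c_1\epsilon_1+c_2\epsilon_2$ of all point-label pairs. Here $\epsilon_1$ is the embedding error, $\epsilon_2$ is the clustering error, and $c_1,c_2$ depend only on the dataset.

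**The Existing Proof**: The proof in [1, Appendix F] uses the triangle inequality to trace each miss to an embedding error or a clustering error. Averaging over the data points relevant to the missed label produces two weighted sums, and most of the proof goes into estimating them. In each sum the weights are centred and the Cauchy–Schwarz inequality is applied. The first sum then needs a comparison of $\ell_2$ and $\ell_1$ norms, and the second needs a moment estimate over three indices.

**Our Contributions**:

1. We keep the triangle-inequality observation of [1] and replace the rest by an unweighted count. Suppose every label is relevant to at least $q_{\min}$ of the $N$ data points, and every data point has at most $p_{\max}$ relevant labels. Then
$$
q_{\min}\cdot\#\{\text{misses}\}\le (N-q_{\min})\cdot\#\{\text{embedding errors}\}+p_{\max}\cdot\#\{\text{clustering errors}\}.
$$
Normalizing gives the guarantee. The constants of [1] follow because one square is at most a sum of squares containing it.

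2. We give examples in which the new constants stay bounded while those of [1] grow like $\sqrt N$, and examples in which the new bound is an equality.

## 2 Related Work

**Negative Mining**: ANCE [2] retrieves hard negatives from a nearest-neighbour index, and ASTRA [3] mixes such negatives with uniformly sampled ones. Topic-aware sampling [4] draws mini-batches from a fixed clustering of the queries, whereas NGAME [1] renews its clustering during training.

**Analyses of Mini-batch Construction**: The closest work is [1] itself, which contains the only earlier proof of the guarantee that we know. The definitions, the three kinds of bad pair, and the idea of applying the triangle inequality to every data point relevant to a missed label all come from that paper. Merrick [5] gives an informal triangle-inequality explanation of why clustering helps. Cho et al. [6] and Thirukovalluru et al. [7] compare mini-batch and full-batch contrastive losses, which is a different question from counting missed negatives.

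**Deviations from the Mean**: To recover the constants of [1], we use a weak form of the Laguerre–Samuelson inequality [8]. Its one-line proof is included.

## 3 The NGAME Mining Step

**Notation**: There are $N$ data points and $L$ labels. We write $y_{il}=+1$ if label $l$ is relevant to data point $i$, and $y_{il}=-1$ otherwise. Fix an encoder. Let $\mathbf u_i$ and $\mathbf v_l$ be its embeddings of data point $i$ and label $l$, and let $\|\cdot\|$ be the Euclidean norm.

**Dataset Statistics**: Let $p_i$ count the labels relevant to data point $i$, and let $q_l$ count the data points to which label $l$ is relevant.

- The $N$ numbers $p_i$ have maximum $p_{\max}$, mean $\bar p$ and variance $\sigma_2^2$.
- The $L$ numbers $q_l$ have minimum $q_{\min}$ and mean $\bar q$. As in [1], $q_{\min}\ge1$.
- The $L$ numbers $(N-q_l)/q_l$ have mean $\mu_1$ and variance $\sigma_1^2$.

Means and variances refer to a uniformly random index. The number of relevant pairs is $\bar pN=\bar qL$.

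**Mini-batching and Negative Mining**: NGAME partitions the data points into clusters, and $c(i)$ denotes the cluster of $i$. Each mini-batch is a union of clusters. Given a threshold $r>0$, the retrieved set $\hat{\mathcal P}^i_-$ consists of the labels $l$ that satisfy $\|\mathbf u_i-\mathbf v_l\|\le r$ and are relevant to some member of the mini-batch of $i$. The set of *missed hard negatives* is
$$
E=\{(i,l):\ y_{il}=-1,\ \ \|\mathbf u_i-\mathbf v_l\|\le r,\ \ l\notin\hat{\mathcal P}^i_-\}.
$$
The results below hold for every partition and every choice of mini-batches of this form.

## 4 Theoretical Analysis

The two hypotheses are those of [1]. We write their probabilities as counts, with the normalizations used in the original proof.

**Definition 1** (Good embedding). The embedding is $(r,\epsilon)$-good if at most $\epsilon\bar qL$ relevant pairs $(j,l)$ satisfy $\|\mathbf u_j-\mathbf v_l\|>r$.

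**Definition 2** (Good clustering). The clustering is $(r,\epsilon)$-good if at most $\epsilon N^2$ ordered pairs $(i,j)$ satisfy both $\|\mathbf u_i-\mathbf u_j\|\le r$ and $c(i)\ne c(j)$.

**Theorem 1** (Negative Mining Guarantee). *If the embedding is $(r,\epsilon_1)$-good and the clustering is $(2r,\epsilon_2)$-good, then*
$$
\frac{|E|}{NL}\ \le\ a_1\epsilon_1+a_2\epsilon_2\ \le\ c_1\epsilon_1+c_2\epsilon_2,
$$
*where*
$$
a_1=\frac{\bar q\,(N-q_{\min})}{Nq_{\min}},\qquad a_2=\frac{p_{\max}N}{q_{\min}L},
$$
$$
c_1=\frac{\bar q\,(\mu_1+\sigma_1\sqrt L)}{N},\qquad c_2=\frac{(\bar p+\sigma_2\sqrt N)\,N}{q_{\min}L}.
$$

The bound with $c_1,c_2$ is the main theorem of [1], with the explicit constants from its appendix. The special case singled out there follows as well.

**Corollary 2** (Regular datasets). *Under the hypotheses of Theorem 1, if all the $p_i$ are equal and all the $q_l$ are equal, then $c_1,c_2\le1$. Hence $|E|/(NL)\le\epsilon_1+\epsilon_2$.*

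Appendix A proves both statements in full.

## 5 Examples

These examples compare the constants and play no part in the proof. A *$(q,p)$-block* consists of $q$ data points and $p$ labels, with each label relevant to exactly the data points of its block.

**Size of the Improvement**: Let $N=L$ be divisible by $4$. Take $N/2$ blocks of type $(1,1)$ and $N/4$ blocks of type $(2,2)$. Then
$$
q_{\min}=1,\quad p_{\max}=2,\quad \bar p=\bar q=\tfrac32,\quad \mu_1=\tfrac{3N}4-1,\quad \sigma_1=\tfrac N4,\quad \sigma_2=\tfrac12 .
$$
Thus $a_1<3/2$ and $a_2=2$, whereas $c_1>3\sqrt N/8$ and $c_2=(3+\sqrt N)/2$.

**Cases of Equality**: Take $k\ge2$ blocks of type $(q,p)$, so that $a_1=1-1/k$ and $a_2=1$. Fix a unit vector $\mathbf e$ and a threshold $0<r<1$, and let each mini-batch be a single cluster.

1. Embed the data points of the first block at $\mathbf e$, and all other data points and all labels at $-\mathbf e$. Use the two locations as clusters (they have equal size when $k=2$). We may take $\epsilon_1=1/k$ and $\epsilon_2=0$. The misses pair a data point outside the first block with a label inside it, so $|E|/(NL)=(1-1/k)/k=a_1\epsilon_1$.

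2. Embed everything at $\mathbf e$ and use the blocks as clusters. We may take $\epsilon_1=0$ and $\epsilon_2=1-1/k$. Every irrelevant pair is missed, so $|E|/(NL)=1-1/k=a_2\epsilon_2$.

Consequently, Theorem 1 becomes false if either $a_1$ or $a_2$ is multiplied by a fixed factor less than $1$.

## 6 Conclusions and Future Work

The Negative Mining Guarantee follows from the triangle inequality and one double count. Since no other geometry is used, the proof works in any metric space, and it also applies when classifier vectors replace the label embeddings. The convergence theorem of [1] is a separate result with additional assumptions and is not treated here. A natural next question is how far the constants can be lowered when all clusters are required to be small.

## A Full Proofs

Define the sets of embedding errors and clustering errors by
$$
G=\{(j,l):\ y_{jl}=+1,\ \|\mathbf u_j-\mathbf v_l\|>r\},
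$$
$$
F=\{(i,j):\ c(i)\ne c(j),\ \|\mathbf u_i-\mathbf u_j\|\le2r\}.
$$
The hypotheses of Theorem 1 say that $|G|\le\epsilon_1\bar qL$ and $|F|\le\epsilon_2N^2$.

**Proof (of Theorem 1).** Let $T$ be the set of triples $(i,l,j)$ with $(i,l)\in E$ and $y_{jl}=+1$. Each pair in $E$ extends to at least $q_{\min}$ triples.

Every triple has $c(i)\ne c(j)$, since otherwise $j$ would share the mini-batch of $i$, and $l$ would have been retrieved. If $(j,l)\notin G$, then
$$
\|\mathbf u_i-\mathbf u_j\|\le\|\mathbf u_i-\mathbf v_l\|+\|\mathbf v_l-\mathbf u_j\|\le 2r .
$$
So every triple has $(j,l)\in G$ or $(i,j)\in F$.

A pair $(j,l)\in G$ extends to at most $N-q_{\min}$ triples, because $i$ must satisfy $y_{il}=-1$. A pair $(i,j)\in F$ extends to at most $p_{\max}$ triples, because $l$ must satisfy $y_{jl}=+1$. Therefore
$$
q_{\min}|E|\ \le\ |T|\ \le\ (N-q_{\min})\,|G|+p_{\max}|F|.
$$
Inserting the bounds on $|G|$ and $|F|$ and dividing by $q_{\min}NL$ gives $|E|/(NL)\le a_1\epsilon_1+a_2\epsilon_2$.

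Finally, if $n$ numbers $w_1,\dots,w_n$ have mean $\mu$ and variance $\sigma^2$, then $(w_k-\mu)^2\le\sum_m(w_m-\mu)^2=n\sigma^2$ for each $k$. Applied to the numbers $(N-q_l)/q_l$ and to the numbers $p_i$, this gives
$$
\frac{N-q_{\min}}{q_{\min}}\le\mu_1+\sigma_1\sqrt L,\qquad p_{\max}\le\bar p+\sigma_2\sqrt N .
$$
Hence $a_1\le c_1$ and $a_2\le c_2$. ∎

**Proof (of Corollary 2).** Here $\sigma_1=\sigma_2=0$, $q_{\min}=\bar q$ and $\mu_1=(N-\bar q)/\bar q$. Thus $c_1=1-\bar q/N\le1$ and $c_2=\bar pN/(\bar qL)=1$. ∎
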